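\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bx}{\mathbf x}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Nvar}{N_{\mathrm{var}}}
\newcommand{\Nunif}{N_{\mathrm{unif}}}

\begin{document}

\title{The Statistical Limit of Linear Speedup in High-Dimensional\\ Nonconvex Optimization with Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many samples $n$ agents need in order to find an $\epsilon$-stationary point of the average of their nonconvex objectives. We assume bounded gradient variance, mean-squared smoothness and a bounded initial gap of the average objective, and we restrict neither the heterogeneity of the data nor the dimension. An estimator may see every sampled loss function in full and may compute and communicate without limit. For fixed smoothness, gap and positive variance, we prove that the optimal average number of samples per agent is $\Theta(1+n^{-1}\epsilon^{-3}+n^{-1/2}\epsilon^{-2})$ for all $n$ and all small $\epsilon$. Linear speedup in samples therefore ends at $n\asymp\epsilon^{-2}$, for every algorithm on every network. When $1/\epsilon$ is polynomially bounded in $n$, the last term persists even if the variance is polynomially small in $n$, although one sample per agent suffices at zero variance. If the noise is bounded uniformly in the decision variable, reusing samples removes this term. Even then, one sample from each agent is insufficient for small $\epsilon$ whenever $n$ is polynomial in $1/\epsilon$, whereas two samples from each agent suffice once $n\gtrsim\epsilon^{-8}$. The hard instances have exponentially large dimension.
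\end{abstract}

\section{Introduction}

Training data are often spread over many agents, none of which holds enough to train a model alone. The agents then cooperate to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^p} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x):=\E_{\xi\sim\mathcal D_i}\bigl[F_i(x;\xi)\bigr],
\end{equation}
where only agent $i$ can sample from $\mathcal D_i$. The losses may be nonconvex and the distributions may be unrelated. The goal is an $\epsilon$-stationary point, that is, a point with $\norm{\nabla f(x)}\le\epsilon$.

The main promise of cooperation is \emph{linear speedup}: each agent should need $n$ times fewer samples than a single learner. Dong, Xia and Tao~\cite{dong} recently proved such a guarantee on directed networks. Their variance-reduced Push--Pull methods use $\mathcal O(n^{-1}\epsilon^{-3})$ samples per agent when $\epsilon$ is small compared with $1/n$ and the network parameters. With local updates they need only $\mathcal O(\epsilon^{-2})$ communication rounds. The total number of samples matches the $\epsilon^{-3}$ oracle lower bound of~\cite{arjevani}.

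That lower bound concerns a single distribution, and it counts gradient evaluations. Local updates, however, rest on the premise that computation is cheap, and an agent with cheap computation can revisit its data as often as it likes. The scarce resource is then the data itself. At any point chosen in advance, $N$ samples divided evenly among the agents estimate $\nabla f$ with variance at most $\sigma^2/N$, however different the agents are. One might therefore expect heterogeneity to cost communication and computation, but no data beyond one sample per agent. We show that this is false, and we determine where linear speedup ends.

\subsection{Related Work}

Recursive gradient estimators~\cite{sarah,spider,spiderboost,storm} find an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-3})$ stochastic gradients under mean-squared smoothness. Distributed versions appear in~\cite{xin,patel,chenweiluo,dong}. The matching lower bounds count oracle calls. They are of order $\epsilon^{-3}$ for expectations~\cite{arjevani} and of order $\sqrt n\,\epsilon^{-2}$ for sums of $n$ functions~\cite{spider,zhougu}. Finite-sum instances in which every stage requires order $n$ components are used in~\cite{qzhou}, which attributes them to Peng et al.; our instance has the same scaling. Oracle bounds that permit revisiting a sample, but charge for each visit, appear in~\cite{arjevani,chenreuse}. A bound on oracle calls does not bound the amount of data. For example, a noiseless finite sum is completely determined by one sample from each agent.

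Foster et al.~\cite{foster} separate oracle complexity from sample complexity, where the learner sees each sampled loss in full. For convex losses they show that the sample complexity of stationarity is $\epsilon^{-2}$ up to logarithmic factors. Arora et al.~\cite{arora} point out that they know of no stronger lower bound for nonconvex losses. Both papers consider identically distributed samples.

Our proof uses the principle that an accurate high-dimensional estimate reveals the samples from which it was computed. This principle comes from tracing attacks~\cite{dwork}. It underlies lower bounds for adaptive data analysis~\cite{hardt,steinke}, where traced samples are excluded from later queries, and results on memorization in convex learning~\cite{attias}. Attacks on a learner who knows the prior are studied in~\cite{elder}. Chains of hidden, randomly rotated directions come from~\cite{carmon,arjevani}. Three further difficulties arise here. The estimator sees its losses everywhere, so it can inspect all future queries before it answers the first. The attack must be encoded in a smooth function with no unintended stationary points. Finally, disabling a traced sample must cost almost no variance.

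\subsection{Contributions and Organization}

Let $L$ be the mean-squared smoothness constant, $\sigma^2$ the variance bound and $\Delta$ the initial gap of $f$. The dimension and the heterogeneity are unrestricted, and the lower bounds hold for every estimator.

\begin{itemize}
\item We prove that heterogeneity has a statistical cost. In total, $\Omega(\sqrt n\,L\Delta\epsilon^{-2})$ samples are necessary, provided that $L\Delta/\epsilon^2$ and $\epsilon/\sigma$ are bounded by a fixed power of $n$ (Theorem~\ref{thm:het}). For fixed $L,\Delta,\sigma>0$ and small $\epsilon$, the optimal total is $\Theta(n+\epsilon^{-3}+\sqrt n\,\epsilon^{-2})$, and a standard one-pass method attains it (Corollary~\ref{cor:main}).

\item We identify a condition under which local computation saves data. If the noise bound holds with the supremum over $x$ inside the expectation, a method that reuses one sample per agent needs only $\mathcal O(n+\epsilon^{-3})$ samples. For fixed $L,\Delta,\sigma>0$ this is also optimal (Theorems~\ref{thm:noise} and~\ref{thm:upper}).

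\item We separate one sample per agent from two (Theorem~\ref{thm:one}). For fixed $L,\Delta,\sigma>0$ and one sample per agent, the number of agents must grow faster than every power of $1/\epsilon$, even under the stronger noise condition. Thus independent samples from different distributions admit no polynomial dimension-free guarantee. With two samples per agent, polynomially many agents suffice.
\end{itemize}

Section~\ref{sec:prelim} gives the model. Section~\ref{sec:lower} presents the lower bounds and Section~\ref{sec:upper} the matching algorithms. Section~\ref{sec:one} treats one and two samples per agent, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\textit{Notation}: We write $[n]:=\{1,\dots,n\}$, and $\mathbf 1$ is the all-ones vector. Norms are Euclidean for vectors and operator norms for linear and bilinear maps. A function is $L$-smooth if its gradient is $L$-Lipschitz. We set $\operatorname{ramp}(u):=\min\{1,\max\{0,u\}\}$. Unless parameters are declared fixed, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

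\section{Preliminaries and Assumptions}\label{sec:prelim}

All sampled losses are continuously differentiable, all samples are independent, and all maps are measurable. Throughout, $\sigma>0$ and $0<\epsilon^2\le L\Delta/2$.

\begin{assumption}\label{as:var}
For all $i$ and $x$, $\E[\nabla F_i(x;\xi)]=\nabla f_i(x)$ and $\E\norm{\nabla F_i(x;\xi)-\nabla f_i(x)}^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{as:gap}
The average objective satisfies $f(0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}\label{as:mss}
For all $i$, $x$ and $y$, $\E\norm{\nabla F_i(x;\xi)-\nabla F_i(y;\xi)}^2\le L^2\norm{x-y}^2$.
\end{assumption}

Assumptions~\ref{as:var} and~\ref{as:mss} are those of~\cite{dong}. Assumption~\ref{as:gap} is the usual gap condition, as in~\cite{xin,liang}. The analysis in~\cite{dong} uses the stronger \emph{per-agent gap condition} $f_i(0)-\inf f_i\le\Delta$ for all $i$, and Theorem~\ref{thm:het} states when our instances satisfy it. The next assumption strengthens the variance bound and is imposed only where stated.

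\begin{assumption}\label{as:unif}
For all $i$, $\E\bigl[\sup_x\norm{\nabla F_i(x;\xi)-\nabla f_i(x)}^2\bigr]\le\sigma^2$.
\end{assumption}

An \emph{estimator with $N$ samples} is a randomized procedure that makes at most $N$ adaptive requests. In each request it names an agent $i$ and receives the entire function $F_i(\cdot;\xi)$ for a fresh $\xi\sim\mathcal D_i$. It then returns a point $\hat x$. It \emph{succeeds} on an instance if $\norm{\nabla f(\hat x)}\le\epsilon$ with probability at least $2/3$. Every decentralized algorithm that draws at most $N$ samples is such an estimator, whatever its network, messages and local computation.

Let $\Nvar$ be the least $N$ such that, in every dimension, some estimator with $N$ samples succeeds on all instances that satisfy Assumptions~\ref{as:var}--\ref{as:mss}. Define $\Nunif$ in the same way under Assumptions~\ref{as:var}--\ref{as:unif}. Then $\Nunif\le\Nvar$.

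We also need stationarity under constraints. The \emph{slope} of a function $g$ at a point $y$ of a closed convex set $\mathcal Y$ is the least $s\ge0$ such that
\[
\ip{\nabla g(y)}{y'-y}\ge-s\norm{y'-y}\qquad\text{for all }y'\in\mathcal Y.
\]
It equals the distance from $-\nabla g(y)$ to the normal cone of $\mathcal Y$ at $y$. Hence squared slopes add over product sets, and adding a function changes the slope by at most the norm of its gradient.

\section{Lower Bounds for Arbitrary Estimators}\label{sec:lower}

We first construct a family of hard instances and then bound the number of samples that it requires.

\subsection{Instance Design}\label{sec:design}

The instance hides a rooted tree of depth $T$. To leave a node, the estimator must name a vector that is correlated with the average of $n$ hidden orthogonal directions, one for each agent. A sample shows the direction of its agent with some noise. In high dimension the estimator cannot separate the direction from the noise, so the named vector carries a trace of the samples used to form it. A traced sample gives no information about the subtree below. Traced samples form a negligible part of each population, so disabling them barely changes $f$ or the variance. Finally, the loss is arranged so that every approximate stationary point describes a complete path.

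\paragraph{Parameters.}
Fix $\gamma\ge2$. In the construction and its analysis, $C$ denotes constants that depend only on $\gamma$, and $H$ is a real number that is sufficiently large in terms of $\gamma$. We choose positive integers $n,B,T_0$ and a noise level $\omega$, put $T:=BT_0$, and require
\begin{equation}\label{eq:params}
T_0\le H,\qquad \max\{n,T\}\le H^\gamma,\qquad H^{-\gamma}\le\omega\le H.
\end{equation}
We then set
\[
\Gamma:=H^{\gamma+2},\qquad \tau:=\Gamma^{-5},\qquad M:=\lceil\Gamma^{15}\rceil,\qquad d:=n+n^2M.
\]

\paragraph{The encoder.}
The traces are polynomially small, but the loss must be smooth. We therefore represent a vector $x$ by a unit vector $z$ whose coordinates are indexed by candidates $c$. Each candidate can then be treated separately, however close it is to the others. The following lemma forces $z$ to concentrate on candidates near $x$. Its cost in smoothness is only a small power of the dimension of $x$.

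\begin{lemma}\label{lem:encoder}
For every $\delta\in(0,1)$ and every integer $q\ge0$ there is $C_g\ge1$ such that the following holds for all integers $k\ge1$. Equip $\mathcal X:=[-1,1]^{k^q}$ with the normalized norm $\norm{x}^2=k^{-q}\sum_jx_j^2$. There are a finite family $\mathcal C$ of points of $\mathcal X$, a compact convex set $\mathcal Y\ni0$ in a centered Euclidean ball of radius $C_g$, a coordinate projection $y\mapsto z(y)\in\R^{\mathcal C}$ and a smooth function $G$ such that, on $\mathcal X\times\mathcal Y$:
\begin{enumerate}
\item[(i)] $z(y)\ge0$ and $\norm{z(y)}\le1$;
\item[(ii)] $|G|\le C_g$, $\norm{\nabla_xG}\le C_g$, $\norm{\nabla G}\le C_gk$ and $\norm{\nabla^2G}\le C_gk$;
\item[(iii)] if $G(x,\cdot)$ has slope at most $1/C_g$ at $y$, then $\norm{z(y)}=1$ and $\sum_cz_c(y)^2\norm{c-x}^2\le\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:encoder}.
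\end{proof}

Let $\kappa_0$ be the absolute constant in Kashin's theorem (Lemma~\ref{lem:kashin}). We apply Lemma~\ref{lem:encoder} with $\delta=\kappa_0^2/32$, $k=\lceil H\rceil$ and $q=\lceil19(\gamma+2)\rceil$. Since $k^q\ge2d$, Lemma~\ref{lem:kashin} gives a linear map $U$ into $\R^d$ with
\begin{equation}\label{eq:U}
\norm{Ux}\le\norm x,\qquad \max_{x\in\mathcal X}\ip{Ux}{\mu}\ge\kappa_0\norm\mu\quad\text{for all }\mu\in\R^d.
\end{equation}

\paragraph{The samples.}
Agent $i$ draws a label $\xi$ uniformly from $\Xi_i:=\{i\}\times[M]$. Let $\Xi:=\bigcup_i\Xi_i$. Denote an orthonormal basis of $\R^d$ by $e_l$ and $e_{\xi,l}$, where $l\in[n]$ and $\xi\in\Xi$. A label $\xi\in\Xi_i$ has the $n$ measurement vectors
\[
m_{\xi,l}:=e_l+\omega_{\xi,l}\,e_{\xi,l},\qquad
\omega_{\xi,l}:=\begin{cases}\omega,&l=i,\\ \Gamma,&l\ne i.\end{cases}
\]
The measurements with $l\ne i$ are too noisy to help in finding a direction. They allow a fresh sample to verify a candidate.

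\paragraph{The tree.}
Let $\Theta:=\{\theta\in(\tau\mathbb Z)^n:\norm\theta\le2,\ \ip{\theta}{\mathbf 1}\ge\kappa_0\sqrt n/8\}$. A node of depth $t\le T$ is a sequence $v=((c_1,\theta_1),\dots,(c_t,\theta_t))\in(\mathcal C\times\Theta)^t$. Its prefix of length $j$ is $v_j$, its children are $(v,c,\theta)$, and the root is $o$. Each internal node has an independent Haar-distributed orthogonal matrix $R_v\in\R^{d\times d}$. These matrices are the only hidden part of the instance. Put
\begin{equation}\label{eq:signal}
\mu_v:=\frac1{\sqrt n}R_v\sum_{l=1}^ne_l,\qquad g_{\xi,v}:=\sqrt n\,R_vm_{\xi,i}\quad(\xi\in\Xi_i).
\end{equation}
The true score of a candidate $c$ at $v$, and its score as measured by $\xi$, are
\[
\theta^*(v,c):=\bigl(\ip{Uc}{R_ve_l}\bigr)_{l\in[n]},\qquad
\theta^\xi(v,c):=\bigl(\ip{Uc}{R_vm_{\xi,l}}\bigr)_{l\in[n]}.
\]
A node declares a score for each of its candidates. For $v$ of depth $t$, define
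\begin{align*}
D(v)&:=\max_{1\le j\le t}\norm{\theta^*(v_{j-1},c_j)-\theta_j}_\infty,\qquad D(o):=0,\\
w(v)&:=\operatorname{ramp}\bigl(D(v)/\tau-t\bigr),\qquad
\alpha(v):=1-\operatorname{ramp}\bigl(D(v)/\tau-T-1\bigr).
\end{align*}
Define $D_\xi$, $w_\xi$ and $\alpha_\xi$ by the same formulas with $\theta^\xi$ in place of $\theta^*$. We call $v$ \emph{valid} if $w(v)<1$, that is, if $D(v)<(t+1)\tau$. A valid node has $\alpha(v)=1$. We call $\xi$ \emph{active} at $v$ if $\alpha_\xi(v)>0$, that is, if $D_\xi(v)<(T+2)\tau$. If $\xi$ is inactive at $v$, then $\alpha_\xi=0$ and $w_\xi=1$ on the whole subtree of $v$.

Scores are rounded softly. For $j\in\mathbb Z$ and $u\in[0,1]$, map the number $(j+u)\tau$ to the unit vector with entries $\cos(\pi u/2)$ at $j\tau$ and $\sin(\pi u/2)$ at $(j+1)\tau$. For $\vartheta\in\R^n$, let $\varphi(\vartheta)=(\varphi_\theta(\vartheta))_{\theta\in(\tau\mathbb Z)^n}$ be the tensor product of these vectors over the $n$ coordinates. It is a nonnegative unit vector supported on $\norm{\theta-\vartheta}_\infty\le\tau$, and $\varphi$ is $(2/\tau)$-Lipschitz.

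\paragraph{The losses.}
Each node $v\ne o$ has a scalar variable $r_v$, and $r_o:=1$ is a constant. We call $r_v^2$ the \emph{mass} of $v$. Each internal node also has variables $(X_v,Y_v)$ in the ambient space of $\mathcal X\times\mathcal Y$, and we write $Z_v:=z(Y_v)$. The vector $\bx$ collects all the variables.

For $b\in[B]$, \emph{block} $b$ consists of the nodes of depths $(b-1)T_0+1,\dots,bT_0$ and their variables. The \emph{height} $h(v)\in[T_0]$ of such a node is its depth minus $(b-1)T_0$. The root forms block $0$ and has height $0$. Let $\mathcal K$ be the convex set on which $r\ge0$, each block has mass at most $1$, and $(X_v,Y_v)\in r_v(\mathcal X\times\mathcal Y)$ for all internal $v$. Each block of a point of $\mathcal K$ has norm at most $\rho:=(2+C_g^2)^{1/2}$. Set
\[
A_0:=\frac{8C_g}{\kappa_0},\qquad A:=2(C_g+A_0)+1,\qquad K:=8AT_0,\qquad \kappa:=\frac1{12C_g},\qquad \zeta:=\frac{\kappa}{10\rho}.
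\]
Define $P:=+\infty$ outside $\mathcal K$, and
\begin{align*}
P(\bx)&:=\sum_{v\text{ internal}}r_v^2\,G(X_v/r_v,Y_v/r_v)-A\sum_vh(v)r_v^2\qquad(\bx\in\mathcal K),\\
Q_\xi(\bx)&:=K\sum_vw_\xi(v)r_v^2-A_0\sum_{v\text{ internal}}\alpha_\xi(v)\,r_v\ip{UX_v}{g_{\xi,v}}\\
&\qquad-\kappa\sum_{v\text{ internal}}\alpha_\xi(v)\sum_{c\in\mathcal C,\,\theta\in\Theta}Z_{v,c}\,\varphi_\theta\bigl(\theta^\xi(v,c)\bigr)\,r_{(v,c,\theta)}.
\end{align*}
Terms of $P$ with $r_v=0$ are zero. We call the three parts of $Q_\xi$ the penalty, the signal and the link. The penalty removes mass from invalid nodes, the signal aligns $X_v$ with $\mu_v$, and the link passes mass to children. The height term in $P$ makes each step down the tree profitable.

It remains to remove the constraints. Let $P_\lambda$ be the Moreau envelope of $P$ (Lemma~\ref{lem:moreau}) with $\lambda:=\iota/H$, where the small constant $\iota=\iota(\gamma)\le1$ is fixed in Appendix~\ref{app:landscape}. Fix a smooth cutoff $\chi_0:\R\to[0,1]$ that equals $1$ on $[0,\rho+1]$ and $0$ on $[\rho+2,\infty)$. Let $\chi$ apply $u\mapsto\chi_0(\norm u)u$ to each of the blocks $1,\dots,B$ and to $Y_o$, and leave $X_o$ unchanged. The loss of the label $\xi$ is
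\begin{equation}\label{eq:loss}
F_\xi(\bx):=P_\lambda(\bx)+Q_\xi(\chi(\bx)).
\end{equation}
Thus $f_i$ is the average of $F_\xi$ over $\Xi_i$, and $f$ is its average over $\Xi$.

\subsection{Complexity Analysis}

The next two lemmas hold for every value of the matrices $R_v$. This is needed because an estimator can search the whole tree for an exceptional node. We begin with the regularity of the losses.

\begin{lemma}\label{lem:regular}
Suppose that \eqref{eq:params} holds and $H^2=n(1+\omega^2)$. Then every $F_\xi$ is $CH$-smooth, $f(0)-\inf f\le CT$, and $f_i(0)-\inf f_i\le CBH$. Moreover, for all $i$ and $\bx$,
\[
\E_{\xi\in\Xi_i}\norm{\nabla F_\xi(\bx)-\nabla f_i(\bx)}^2\le CBn\omega^2,\qquad
\max_{\xi\in\Xi_i}\norm{\nabla F_\xi(\bx)-\nabla f_i(\bx)}^2\le CBH^2.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:regular}.
\end{proof}

We next exclude unintended stationary points. In the optimality conditions, each unit of mass has a price, and most of the mass has price near zero. A suitable child of a valid node is cheaper by almost $A$. Nothing then opposes the link that pushes mass into this child, so the mass can rest only at the end of a block.

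\begin{lemma}\label{lem:landscape}
Suppose that \eqref{eq:params} holds and $\norm{\nabla f(\bx)}\le\zeta/2$. Then a leaf $v$ drawn with probability proportional to $r_v^2$ is valid with probability at least $1/2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:landscape}.
\end{proof}

Every step toward a valid leaf deactivates many of the samples that the estimator holds, and a sample is deactivated at most once along a path. This gives the statistical part of the argument.

\begin{lemma}\label{lem:trace}
Suppose that \eqref{eq:params} holds, and let $c_0:=\kappa_0^2/4608$. Consider an estimator that returns a leaf and uses $N$ samples, where $N\le\Gamma$ and $N<c_0Tn(1+\omega^2)$. Its leaf is valid with probability at most $1/10$, where the probability includes the choice of the matrices $R_v$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:trace}.
\end{proof}

After rescaling, the instance has depth $T\asymp L\Delta/(H\epsilon^2)$ and each level consumes order $H^2$ samples. A very small $\omega$ gives $H\asymp\sqrt n$ and yields our main lower bound.

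\begin{theorem}\label{thm:het}
For every $\gamma\ge1$ there is $c_\gamma>0$ with the following property. If $L\Delta/\epsilon^2\le n^\gamma$ and $\sigma\ge\epsilon n^{-\gamma}$, then
\[
\Nvar\ge c_\gamma\,\frac{\sqrt n\,L\Delta}{\epsilon^2}.
\]
The bound holds already for instances in which every sampled loss is $L$-smooth. If in addition $n\le c_\gamma L\Delta/\epsilon^2$, it holds for such instances that also satisfy the per-agent gap condition.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:theorems}.
\end{proof}

The remaining terms of the sample complexity come from elementary examples and from the same construction with a single distribution and a large $\omega$.

\begin{theorem}\label{thm:noise}
For every $n\ge1$,
\[
\Nvar\ge\Nunif\gtrsim n+\frac{\sigma^2}{\epsilon^2}+\frac{\min\{L\Delta,\sigma^2\}\,\sigma}{\epsilon^3}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:theorems}.
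\end{proof}

\begin{remark}
Theorem~\ref{thm:het} allows $\sigma$ to be far smaller than $\epsilon$. One sample per agent then estimates $\nabla f$ at any fixed point much more accurately than required, and at zero variance these $n$ samples would solve the problem. Nevertheless the average agent must supply order $L\Delta/(\sqrt n\,\epsilon^2)$ samples.
\end{remark}

\section{Matching Upper Bounds}\label{sec:upper}

We now give one method for each noise condition and compare the resulting bounds with those of Section~\ref{sec:lower}.

\subsection{Algorithm Design}

Algorithm~\ref{alg} is the recursive gradient method of~\cite{sarah,spider,spiderboost}. A \emph{random draw} is a pair $(i,\xi)$ in which $i$ is uniform on $[n]$ and $\xi\sim\mathcal D_i$ is fresh. Gradient differences can be estimated from random draws, because Assumption~\ref{as:mss} bounds them regardless of heterogeneity. Heterogeneity matters only when the estimate is reset. We consider two reset rules, each using $b_0$ fresh samples.

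\begin{itemize}
\item \emph{Fresh reset.} Every agent draws $b_0/n$ samples, and $v^{(t)}$ is the average of their gradients at $x^{(t)}$. This rule is standard.
\item \emph{Reset with reuse.} At the start, every agent draws one loss $\tilde F_i$ and keeps it. At a reset, $b_0$ random draws $(i_j,\xi_j)$ are made and
\begin{equation}\label{eq:reuse}
v^{(t)}=\frac1n\sum_{i=1}^n\nabla\tilde F_i(x^{(t)})+\frac1{b_0}\sum_{j=1}^{b_0}\Bigl(\nabla F_{i_j}(x^{(t)};\xi_j)-\nabla\tilde F_{i_j}(x^{(t)})\Bigr).
\end{equation}
The second sum is omitted if $b_0=0$.
\end{itemize}

The stored losses in \eqref{eq:reuse} act as control variates, in the spirit of~\cite{scaffold,proxy}. Evaluating them again costs computation but no data.

\begin{algorithm}
\caption{Recursive gradient method with sampled agents}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} number of steps $S$, period $\ell$, a reset rule; $x^{(0)}=0$
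\FOR{$t=0,\dots,S-1$}
\IF{$\ell$ divides $t$}
\STATE compute $v^{(t)}$ by the reset rule
\ELSE
\STATE make $\ell$ random draws $(i_j,\xi_j)$
\STATE $v^{(t)}=v^{(t-1)}+\frac1\ell\sum_{j=1}^\ell\bigl(\nabla F_{i_j}(x^{(t)};\xi_j)-\nabla F_{i_j}(x^{(t-1)};\xi_j)\bigr)$
\ENDIF
\STATE $x^{(t+1)}=x^{(t)}-v^{(t)}/(2L)$
\ENDFOR
\STATE \textbf{Output:} $\hat x$ uniform on $x^{(0)},\dots,x^{(S-1)}$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

The following estimate is the usual one for this method~\cite{spiderboost}.

\begin{lemma}\label{lem:descent}
Suppose that Assumptions~\ref{as:var}--\ref{as:mss} hold, $S=\lceil80L\Delta/\epsilon^2\rceil$, and every reset satisfies $\E\norm{v^{(t)}-\nabla f(x^{(t)})}^2\le\epsilon^2/20$. Then, for every period $\ell\ge1$, $\E\norm{\nabla f(\hat x)}^2\le\epsilon^2/10$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:descent}.
\end{proof}

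Balancing the period against the cost of a reset gives the following bounds.

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg}, with fresh resets and with reuse respectively, gives
\[
\Nvar\lesssim n+\frac{\sigma^2}{\epsilon^2}+\frac{L\Delta\sigma}{\epsilon^3}+\frac{\sqrt n\,L\Delta}{\epsilon^2},
\qquad
\Nunif\lesssim n+\frac{\sigma^2}{\epsilon^2}+\frac{L\Delta\sigma}{\epsilon^3}.
\]
In both cases all agents supply the same expected number of samples.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{corollary}\label{cor:main}
Fix $L,\Delta,\sigma>0$. For all sufficiently small $\epsilon$ and all $n\ge1$,
\[
\frac{\Nvar}{n}=\Theta\Bigl(1+\frac1{n\epsilon^3}+\frac1{\sqrt n\,\epsilon^2}\Bigr),\qquad
\frac{\Nunif}{n}=\Theta\Bigl(1+\frac1{n\epsilon^3}\Bigr),
\]
with constants that depend only on $L$, $\Delta$ and $\sigma$. For such $\epsilon$, both bounds of Theorem~\ref{thm:upper} are tight up to absolute constants if $\sigma^2\ge L\Delta$, and so is the first if $n\ge\sigma^2/\epsilon^2$.
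\end{corollary}
\begin{proof}
Let $\epsilon\le\min\{1,\sigma,\sigma^2/\sqrt{L\Delta}\}$. If $n\ge\sigma^2/\epsilon^2$, then Theorem~\ref{thm:het} applies with $\gamma=2$, and $\sqrt n\,L\Delta/\epsilon^2\ge L\Delta\sigma/\epsilon^3$. Otherwise the reverse inequality holds. Theorems~\ref{thm:noise} and~\ref{thm:upper} supply the other terms.
\end{proof}

\begin{remark}
For fixed $L,\Delta,\sigma$, the speedup under Assumptions~\ref{as:var}--\ref{as:mss} is linear up to $n\asymp\epsilon^{-2}$. From there until $n\asymp\epsilon^{-4}$, the data per agent decrease only as $n^{-1/2}$. Under Assumption~\ref{as:unif}, the speedup stays linear until each agent supplies $\mathcal O(1)$ samples on average.
\end{remark}

\begin{remark}
Algorithm~\ref{alg} needs one aggregation per step. On a known strongly connected digraph, an in-tree and an out-tree perform it in at most twice the diameter many rounds. The optimal sample complexities are therefore compatible with the $\mathcal O(\epsilon^{-2})$ rounds that~\cite{dong} obtains on a fixed network.
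\end{remark}

\section{One Sample per Agent versus Two}\label{sec:one}

The preceding bounds concern the average number of samples per agent. We now impose a limit on each agent. If every agent has one sample, a very heterogeneous first step can force the estimator to spend the samples of a constant fraction of the agents. The second step can then place its signal on those same agents. With two samples per agent, the first can absorb the initial heterogeneity while the second remains fresh.

\begin{theorem}\label{thm:one}
\begin{enumerate}
\item[(i)] For every $\gamma\ge1$ there is $C_\gamma$ with the following property. Suppose that $\sigma\ge C_\gamma\epsilon$, $L\Delta\ge C_\gamma\epsilon^2$ and $n\le(L\Delta/\epsilon^2)^\gamma$. Then, in some dimension, no estimator that receives exactly one sample from each agent succeeds on all instances satisfying Assumptions~\ref{as:var}--\ref{as:unif}.
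\item[(ii)] If $n\ge\max\{20\sigma^2/\epsilon^2,\ 5\lceil80L\Delta/\epsilon^2\rceil^4\}$, then an estimator that uses at most two samples from each agent succeeds on all instances satisfying Assumptions~\ref{as:var}--\ref{as:mss}, in every dimension.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For fixed smoothness, gap and positive variance, we determined the dimension-free sample complexity of problem~\eqref{eq:problem} for every number of agents and all small $\epsilon$. Heterogeneity ends linear speedup at $n\asymp\epsilon^{-2}$, and neither local computation nor communication can prevent this. Under a uniform noise bound, reusing samples restores it.

The results have three limitations. The hard instances have dimension exponential in a polynomial of $H$, so they do not address moderate dimensions. Theorems~\ref{thm:het} and~\ref{thm:one}(i) use local gradients that differ by order $\sqrt n\,\epsilon$ or more, so they do not cover a fixed bound on gradient dissimilarity as $n$ grows. Finally, when $\sigma^2<L\Delta$, the coefficients of $\epsilon^{-3}$ in Theorems~\ref{thm:noise} and~\ref{thm:upper} differ by the factor $L\Delta/\sigma^2$.

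\appendix
\numberwithin{equation}{section}

\section{Supporting Lemmas}

The first two lemmas are known.

\begin{lemma}[Kashin~\cite{kashin}]\label{lem:kashin}
There is an absolute constant $\kappa_0\in(0,1]$ such that, whenever $d'\ge2d$, the space $\R^{d'}$ has a $d$-dimensional subspace on which $\frac1{d'}\sum_j|x_j|\ge\kappa_0\bigl(\frac1{d'}\sum_jx_j^2\bigr)^{1/2}$.
\end{lemma}

To obtain \eqref{eq:U}, let $U$ be the adjoint of an isometry from $\R^d$ onto this subspace, with respect to the normalized inner product.

\begin{lemma}[{Moreau envelope; see~\cite{rw,davis}}]\label{lem:moreau}
Let $P$ be proper and lower semicontinuous, let $P+\frac\beta2\norm\cdot^2$ be convex, and let $0<\lambda\le1/(2\beta)$. Then
\[
P_\lambda(x):=\min_{x'}\Bigl\{P(x')+\frac1{2\lambda}\norm{x-x'}^2\Bigr\}
\]
has a unique minimizer $\hat x$ for each $x$. The function $P_\lambda$ is $(3/\lambda)$-smooth, and $\nabla P_\lambda(x)=(x-\hat x)/\lambda$ is a subgradient of $P$ at $\hat x$.
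\end{lemma}

\begin{lemma}\label{lem:elementary}
We have $\Nunif\ge n/3$ and $\Nunif\gtrsim\sigma^2/\epsilon^2$, already for $L$-smooth sampled losses. At least one sample is needed even under the per-agent gap condition.
\end{lemma}
\begin{proof}
Take $F_i(x;\xi)=Lx^2/2-\xi x$ on $\R$, where the means of $\xi$ average to $\pm2\epsilon$ over the agents. The gap is $2\epsilon^2/L\le\Delta$, and an $\epsilon$-stationary point determines the sign. Identical noiseless agents prove the last claim.

Next let $\xi=\pm2\epsilon n$ at one uniformly chosen agent and $\xi=0$ elsewhere. Then $N$ requests determine a uniform sign with probability at most $1/2+N/(2n)$, so $N\ge n/3$.

Finally, if $\sigma\ge8\epsilon$, let all agents have $\xi\in\{-\sigma/2,\sigma/2\}$ with mean $\pm2\epsilon$. The two laws have Kullback--Leibler divergence $\mathcal O(\epsilon^2/\sigma^2)$, and Pinsker's inequality gives $N\gtrsim\sigma^2/\epsilon^2$. For $\sigma<8\epsilon$ this follows from $N\ge1$.
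\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{Proof of Lemma~\ref{lem:encoder}}\label{app:encoder}

We use induction on $q$, for all $\delta$ simultaneously. All constants in this proof depend only on $q$ and $\delta$.

\emph{Step 1: a sensitive encoding.}
We construct a finite family $\mathcal C$ in $\mathcal X$, a compact convex set $\mathcal Y_0\ni0$, a constant $C_0\ge1$, and smooth maps $G_0$ and $\psi$ on $\mathcal X\times\mathcal Y_0$ with these properties:
\begin{enumerate}
\item[(a)] $\mathcal Y_0$ has radius at most $C_0$, and $G_0$ satisfies (ii) with constant $C_0$;
\item[(b)] $\psi$ is a nonnegative unit vector in $\R^{\mathcal C}$, with first derivative at most $C_0\sqrt k$ and second derivative at most $C_0k$;
\item[(c)] if $G_0(x,\cdot)$ has slope at most $1/C_0$ at $y_0$, then $\sum_c\psi_c(x,y_0)^2\norm{c-x}^2\le\delta/16$.
\end{enumerate}

For $q=0$, take $\mathcal Y_0=\{0\}$ and $G_0=0$. Let $\mathcal C$ be a fine grid in $[-1,1]$, and obtain $\psi$ by normalizing a vector of smooth nonnegative bumps supported on $|c-x|^2\le\delta/16$.

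For $q\ge1$, let $\mathcal C',\mathcal Y',z',G',C_g'$ be given by the lemma for $q-1$ and $\delta/32$. Split $x$ into $k$ parts $x_j$. Let $\mathcal Y_0:=(\mathcal Y')^k$ with the norm $\norm{y_0}^2=\frac1k\sum_j\norm{y_j}^2$, and put $G_0:=\frac1k\sum_jG'(x_j,y_j)$. In these norms, (a) is inherited from $G'$, and the squared slope of $G_0(x,\cdot)$ is the average of the squared slopes of the $G'(x_j,\cdot)$.

Append one extra candidate, located at $0$, to $\mathcal C'$, and let $\mathcal C$ be the $k$-th Cartesian power of this family. Put
\[
\psi_j:=\frac{\bigl(z'(y_j),\,1-\norm{z'(y_j)}^2\bigr)}{\bigl\lVert\bigl(z'(y_j),\,1-\norm{z'(y_j)}^2\bigr)\bigr\rVert},\qquad
\psi:=\psi_1\otimes\dots\otimes\psi_k.
\]
The denominator is at least $\sqrt3/2$, so the first two derivatives of $\psi_j$ in $y_j$ are bounded by absolute constants. Differentiate along a line. Since $\psi_j$ is a unit vector, $\dot\psi_j\perp\psi_j$. In the product rule, terms that have first derivatives in different sets of factors are therefore orthogonal, and
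\[
\norm{\dot\psi}^2=\sum_j\norm{\dot\psi_j}^2,\qquad
\norm{\ddot\psi}\le\sum_j\norm{\ddot\psi_j}+2\sum_j\norm{\dot\psi_j}^2.
\]
Since $\sum_j\norm{\dot y_j}^2=k\norm{\dot y_0}^2$, this proves (b).

If $G_0(x,\cdot)$ has slope $s$, then at most a fraction $(C_g's)^2$ of the parts have slope above $1/C_g'$. The squares $\psi_c^2$ form a product distribution, and squared distances in the cube are at most $4$. Hence
\[
\sum_c\psi_c^2\norm{c-x}^2\le\delta/32+4(C_g's)^2,
\]
which proves (c) for large $C_0$.

\emph{Step 2: removing the sensitivity.}
Let $\mathcal B:=\{u\in\R^{\mathcal C}:u\ge0,\ \norm u\le1\}$ and $\varrho:=1/(2C_0^2\sqrt k)$. Put $\mathcal Y:=\mathcal Y_0\times\varrho\mathcal B\times\mathcal B$, write its points as $y=(y_0,\varrho a,z)$, and let $z(y):=z$. Choose smooth functions $w_1,w_2:\R\to[0,1]$ such that $w_1$ is $0$ on $[0,\delta/8]$ and $1$ on $[\delta/4,\infty)$, while $w_2$ is $0$ on $[0,\delta/4]$ and $1$ on $[\delta/2,\infty)$. Define
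\[
G:=G_0(x,y_0)-\varrho\ip{\psi(x,y_0)}{a}-\ip az+\frac8\delta\sum_c\Bigl(w_1(\norm{c-x}^2)a_c^2+w_2(\norm{c-x}^2)z_c^2\Bigr).
\]
Property (i) is immediate. Each differentiation in the coordinate $\varrho a$ costs at most a factor $1/\varrho=\mathcal O(\sqrt k)$. The second term has gradient at most $1/(2C_0)$ in $(x,y_0)$. With (a) and (b), these facts give (ii).

Suppose that $G(x,\cdot)$ has slope at most $1/(2C_0)\le1/2$. Then $G_0(x,\cdot)$ has slope at most $1/C_0$. By (c) and Markov's inequality, the restriction $\psi^\circ$ of $\psi$ to $\{c:\norm{c-x}^2\le\delta/8\}$ has squared norm at least $1/2$.

If $\norm a<1$, the coordinate $\varrho a$ can move in the direction $\psi^\circ$. The directional derivative is at most $-\norm{\psi^\circ}^2$, because $z\ge0$ and $w_1$ vanishes on the support of $\psi^\circ$. The slope would be at least $1/\sqrt2$. Hence $\norm a=1$. Moving $\varrho a$ toward $0$ gives
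\[
\frac{16}\delta\sum_cw_1a_c^2\le\varrho\ip\psi a+\ip az+\frac\varrho2\le2.
\]
So the restriction $a^\circ$ of $a$ to $\{c:\norm{c-x}^2\le\delta/4\}$ has squared norm at least $1/2$.

If $\norm z<1$, moving $z$ in the direction $a^\circ$ would likewise give slope at least $1/\sqrt2$. Hence $\norm z=1$. Moving $z$ toward $0$ gives $\sum_cw_2z_c^2\le\delta/8$. Therefore $\sum_cz_c^2\norm{c-x}^2\le\delta/2+4\cdot\delta/8=\delta$, which proves (iii). \qed

\subsection{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

The first two paragraphs use only \eqref{eq:params}.

\emph{Coefficients.}
Let $u:=R_v^\top Uc$, so that $\norm u\le1$. The $l$-th entry of $\theta^\xi(v,c)-\theta^*(v,c)$ is $\omega_{\xi,l}\ip u{e_{\xi,l}}$, and $\omega_{\xi,l}\le\Gamma$. Bessel's inequality gives, for every $i$, $v$ and $c$,
\[
\E_{\xi\in\Xi_i}\norm{\theta^\xi(v,c)-\theta^*(v,c)}^2\le\frac{\Gamma^2}M,\qquad
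\E_{\xi\in\Xi_i}|D_\xi(v)-D(v)|^2\le\frac{T\Gamma^2}M\le\frac{\tau^2}{\Gamma^2}.
\]
By the Lipschitz bounds on the ramps and on $\varphi$, each of
\begin{equation}\label{eq:coeff}
w_\xi(v)-w(v),\qquad\alpha_\xi(v)-\alpha(v),\qquad\alpha_\xi(v)\varphi(\theta^\xi(v,c))-\alpha(v)\varphi(\theta^*(v,c))
\end{equation}
has root mean square at most $3/\Gamma$ over $\xi\in\Xi_i$. For $\xi\in\Xi_i$ we also have
\begin{equation}\label{eq:split}
\alpha_\xi(v)g_{\xi,v}-\alpha(v)\sqrt nR_ve_i=\sqrt n\bigl(\alpha_\xi(v)-\alpha(v)\bigr)R_ve_i+\sqrt n\,\omega\,\alpha_\xi(v)R_ve_{\xi,i}.
\end{equation}
The last terms are orthogonal for different $\xi$. Averaging over $\Xi$ yields
\begin{equation}\label{eq:mean}
\bigl\lVert\E_{\xi\in\Xi}[\alpha_\xi(v)g_{\xi,v}]-\alpha(v)\mu_v\bigr\rVert\le H^{-1/2},
\end{equation}
because $3\sqrt n/\Gamma+\omega/\sqrt M\le H^{-1/2}$.

\emph{The envelope.}
Write $W=(X,Y)$ and $\bar W=W/r$. The function $r^2G(W/r)$ has partial gradients $r\nabla G(\bar W)$ and $2rG(\bar W)-r\ip{\nabla G(\bar W)}{\bar W}$. They tend to $0$ as $r\to0$ within the cone over $\mathcal X\times\mathcal Y$. Since $\bar W$ is bounded, Lemma~\ref{lem:encoder}(ii) bounds their derivatives by $CH$. Also $Ah(v)\le AH$, and different nodes use disjoint variables. Thus $P$ has a $CH$-Lipschitz gradient on the convex set $\mathcal K$. For small $\iota$, Lemma~\ref{lem:moreau} applies and $P_\lambda$ is $(3H/\iota)$-smooth.

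\emph{Smoothness and noise.}
Now use $\norm{g_{\xi,v}}=H$. The polynomial $Q_\xi$ has degree two, and it is linear in $X_o$. Its penalty is diagonal. Its signal and its link are each a sum of terms in disjoint groups of variables. Hence its Hessian has norm at most $CH$, and it couples only neighboring blocks. At $\chi(\bx)$, its gradient has norm at most $CH$ in each block. The map $\chi$ acts blockwise, with first and second derivatives at most $C$. Therefore $Q_\xi\circ\chi$ is $CH$-smooth and has squared gradient norm at most $CBH^2$. This proves the smoothness bound and the uniform noise bound.

Let $Q_i^*$ be obtained from $Q_\xi$ by replacing $w_\xi,\alpha_\xi,\theta^\xi,g_{\xi,v}$ with $w,\alpha,\theta^*,\sqrt nR_ve_i$. The variance at agent $i$ is at most $C\,\E\norm{\nabla(Q_\xi-Q_i^*)(\chi(\bx))}^2$. For each of the three parts, the squared gradient is at most a sum of squared coefficient errors times squared variables, and these squared variables sum to at most $CB$. By \eqref{eq:coeff} and \eqref{eq:split}, the variance is at most $CB(n\omega^2+H^2/\Gamma^2)\le CBn\omega^2$.

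\emph{Gaps.}
Since $0\in\mathcal K$, we have $F_\xi(0)\le P(0)\le C$. Moreover,
\[
P_\lambda(\bx)\ge-CT+\frac H2\operatorname{dist}(\bx,\mathcal K)^2,\qquad\norm{X_o}\le1+\operatorname{dist}(\bx,\mathcal K).
\]
The penalty is nonnegative. In $f$, the signal at the root is linear with slope at most $C$, by \eqref{eq:mean}, and the other signal and link terms sum to at least $-CB$. Hence $\inf f\ge-CT$. In $f_i$ the corresponding bounds are $CH$ and $-CBH$, and $T\le BH$. Hence $\inf f_i\ge-CBH$. \qed

\subsection{Proof of Lemma~\ref{lem:landscape}}\label{app:landscape}

The proof uses the samples only through the bounds on \eqref{eq:coeff} and through \eqref{eq:mean}. Its constants $C$ do not depend on $\iota$.

\emph{Step 1: passing to a constrained problem.}
Write
\[
\E_{\xi\in\Xi}Q_\xi=K\sum_vw(v)r_v^2+\mathcal L+\mathcal R,
\]
where $\mathcal L$ consists of the signal and the link with $\alpha,\theta^*,\mu_v$ in place of $\alpha_\xi,\theta^\xi,g_{\xi,v}$. On the range of $\chi$, each block of $\nabla\mathcal L$ has norm at most $C$, and each block of $\nabla\mathcal R$ has norm at most $CH^{-1/2}$. Each block of $\nabla\mathcal L$ is a $C$-Lipschitz function of that block and its neighbors.

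Let $\hat\bx\in\mathcal K$ be the minimizer that defines $P_\lambda(\bx)$. The vector $(\bx-\hat\bx)/\lambda$ equals $\nabla f(\bx)$ minus the gradient of $\E Q_\xi\circ\chi$, so each of its blocks has norm at most $CH$. Each block of $\bx-\hat\bx$ therefore has norm at most $C\iota$. Choose $\iota$ so that this is at most $1/10$ and $2\lambda K\le1$. Then $\chi$ is the identity near $\bx$.

The $r$-coordinates of the same identity read
\[
\bigl(1+2\lambda Kw(v)\bigr)r_v=\hat r_v+\lambda\bigl(\nabla f-\nabla\mathcal L-\nabla\mathcal R\bigr)_{r_v}(\bx).
\]
Put $\tilde w(v):=w(v)/(1+2\lambda Kw(v))\in[w(v)/2,w(v)]$. In each block, the vectors $(2Kw(v)r_v)_v$ and $(2K\tilde w(v)\hat r_v)_v$ then differ by at most $C\lambda K\le C\iota$. The vectors $\nabla\mathcal L(\bx)$ and $\nabla\mathcal L(\hat\bx)$ also differ by at most $C\iota$ in each block. Recall that $\nabla P_\lambda(\bx)$ is a subgradient of $P$ at $\hat\bx$, and that $\mathcal K$ is a product over blocks. It follows that
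\[
\mathcal E:=P+K\sum_v\tilde w(v)r_v^2+\mathcal L
\]
has slope at most $\zeta/2+C\iota+CH^{-1/2}$ at $\hat\bx$ in each block of $\mathcal K$. We fix $\iota$ so that this is at most $\zeta$ for large $H$. In Steps 2--4 we work at $\hat\bx$ and omit the hats. Put $(x_v,y_v):=(X_v,Y_v)/r_v$ if $r_v>0$, and $(x_v,y_v):=0$ otherwise.

\emph{Step 2: most valid mass points to good children.}
For internal $v$, let $\beta_v$ and $s_v$ be the value and the slope at $(x_v,y_v)$ of
\[
(x,y)\mapsto G(x,y)-A_0\alpha(v)\ip{Ux}{\mu_v}
\]
on $\mathcal X\times\mathcal Y$. For leaves put $\beta_v=s_v=0$. Then $|\beta_v|\le C_g+A_0=(A-1)/2$.

Vary the pairs $(X_v,Y_v)$ of one block, with $r$ fixed. The gradient of the link in these variables has norm at most $\sqrt2\kappa$, because the children lie in at most two blocks. Hence $\sum r_v^2s_v^2\le(\zeta+\sqrt2\kappa)^2\le4\kappa^2$ over the block. Call $v$ \emph{settled} if $s_v\le1/C_g$. The unsettled nodes of each block have mass at most $1/36$.

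Let $v$ be internal, valid and settled. Move $x_v$ toward the maximizer in \eqref{eq:U} for $\mu_v$. Since $\mathcal X$ has diameter $2$,
\[
A_0\bigl(\kappa_0-\ip{Ux_v}{\mu_v}\bigr)\le2C_g+2\le4C_g,
\]
so $\ip{Ux_v}{\mu_v}\ge\kappa_0/2$. By Lemma~\ref{lem:encoder}(iii) and Markov's inequality, the candidates with $\norm{c-x_v}\le\kappa_0/4$ satisfy $\sum z_c(y_v)^2\ge1/2$. For each of them,
\[
\ip{\theta^*(v,c)}{\mathbf 1}/\sqrt n=\ip{Uc}{\mu_v}\ge\kappa_0/4,\qquad\norm{\theta^*(v,c)}\le1.
\]
Since $\sqrt n\,\tau\le\kappa_0/8$, the whole support of $\varphi(\theta^*(v,c))$ lies in $\Theta$. If $v$ has depth $t$, each child $(v,c,\theta)$ with $\theta$ in this support has $D\le(t+1)\tau$, and hence $w=0$.

Define the matrix $\Lambda$ by $(\Lambda r)_{(v,c,\theta)}:=\alpha(v)z_c(y_v)\varphi_\theta(\theta^*(v,c))\,r_v$ and $(\Lambda r)_o:=0$. It has nonnegative entries and norm at most $1$. We have shown that every internal, valid and settled $v$ satisfies
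\begin{equation}\label{eq:inflow}
\sum_{v'\text{ child of }v,\ w(v')=0}(\Lambda r)_{v'}^2\ge r_v^2/2.
\end{equation}

\emph{Step 3: prices.}
Fix $b\in[B]$ and vary the $r_v$ of block $b$, with all $(x_v,y_v)$ fixed. This is a linear parametrization of norm at most $\rho$, under which $\mathcal E$ becomes
\[
\sum_v\bigl(K\tilde w(v)-Ah(v)+\beta_v\bigr)r_v^2-\kappa\ip r{\Lambda r}.
\]
This function has slope at most $\rho\zeta=\kappa/10$ on the nonnegative part of the unit ball. Hence there are a multiplier $\nu\ge0$, which vanishes if the block has mass below $1$, and a vector $\eta$ with $\norm\eta\le\kappa/10$, such that every $v$ in block $b$ satisfies
\begin{equation}\label{eq:kkt}
2\pi_vr_v-\kappa(\Lambda r+\Lambda^\top r)_v\ge\eta_v,\qquad\pi_v:=K\tilde w(v)-Ah(v)+\beta_v+\nu,
\end{equation}
with equality if $r_v>0$. We draw three consequences.

First, $\Lambda r$ and $\Lambda^\top r$ each have norm at most $\sqrt2$ on block $b$. Thus $\sum\pi_v^2r_v^2\le(3\kappa/2)^2\le1/64$, and the nodes with $\pi_v>1$ have mass at most $1/64$.

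Second, if $\pi_v\le1$, then $K\tilde w(v)\le1+AT_0+(A-1)/2\le2AT_0$. Hence $w(v)\le1/2$ and $v$ is valid.

Third, if $\pi_v\le0$, then \eqref{eq:kkt} gives $0\le\kappa(\Lambda r)_v\le-\eta_v$. Hence
\begin{equation}\label{eq:noinflow}
\sum_{v\text{ in block }b,\ \pi_v\le0}(\Lambda r)_v^2\le1/100.
\end{equation}

\emph{Step 4: induction over blocks.}
We claim that the valid nodes of depth $bT_0$ have mass at least $7/8$. This holds for $b=0$. Suppose that it holds for $b-1$.

If block $b$ had mass below $1$, then $\nu=0$, and each of its nodes with $w=0$ would have $\pi\le0$. Apply \eqref{eq:inflow} to the valid settled nodes of depth $(b-1)T_0$. The sum in \eqref{eq:noinflow} would be at least $(7/8-1/36)/2$, a contradiction. So block $b$ has mass $1$.

Now let $v$ in block $b$ be settled, with $\pi_v\le1$ and $h(v)<T_0$. It is valid. Each child $v'$ with $w(v')=0$ lies in the same block and satisfies
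\[
\pi_{v'}\le\pi_v-A+\beta_{v'}-\beta_v\le1-A+(A-1)=0.
\]
By \eqref{eq:inflow} and \eqref{eq:noinflow}, such nodes $v$ have total mass at most $1/50$. The valid nodes of height $T_0$ therefore have mass at least $1-1/36-1/64-1/50>7/8$. This proves the claim.

Finally, restore the hats. On the leaves, $\norm{\hat r}\le1$ and $\norm{r-\hat r}\le1/10$. The valid leaves thus carry at least the fraction $(\sqrt{7/8}-1/10)^2/(11/10)^2>1/2$ of the mass that $r$ places on the leaves. \qed

\subsection{Proof of Lemma~\ref{lem:trace}}\label{app:trace}

We may reveal the label of each sample and assume that exactly $N$ requests are made. Let the output be $((c_1,\theta_1),\dots,(c_T,\theta_T))$, with prefixes $v_t$. Let $\mathcal A_t$ be the set of sampled labels that are active at $v_t$. These sets decrease with $t$, so the sets $J_t:=\mathcal A_{t-1}\setminus\mathcal A_t$ are disjoint. For $t\in[T]$ and $l\in[n]$, put
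\[
u_t:=R_{v_{t-1}}^\top Uc_t,\qquad a_{t,l}:=e_l-\sum_{\xi\in\mathcal A_{t-1}}\frac{e_{\xi,l}}{\omega_{\xi,l}}.
\]
The vector $a_{t,l}$ is orthogonal to every $m_{\xi,l'}$ with $\xi\in\mathcal A_{t-1}$, and $\norm{a_{t,l}}^2\le1+N/\omega^2\le2\Gamma^3$.

\emph{Step 1: unobserved directions.}
Condition on the internal randomness of the estimator and on the $N$ uniform indices in $[M]$. These are independent of the matrices. Fix a sequence of $N$ labels, an internal node $v$ of depth $t-1$, and a candidate $c$. Let $E$ be the event that the estimator receives this sequence and that $(v_{t-1},c_t)=(v,c)$. This event is determined by the losses of the fixed labels.

Let $\mathcal A$ be the set of fixed labels that are active at $v$. It depends only on the matrices at proper ancestors of $v$. Let $\mathcal G$ be the $\sigma$-algebra generated by all $R_{v'}$ with $v'\ne v$ and by the vectors $R_vm_{\xi,l}$ with $\xi\in\mathcal A$ and $l\in[n]$. The loss of a label in $\mathcal A$ depends on $R_v$ only through these vectors. The loss of any other fixed label does not depend on $R_v$, because $\alpha_\xi=0$ and $w_\xi=1$ on the subtree of $v$. Hence $E\in\mathcal G$.

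Given $\mathcal G$, the matrix $R_v$ is a uniformly random isometry between the orthogonal complements of the observed measurement vectors and of their images. These complements have dimension at least $d-nN$. Therefore
\[
\E\bigl[1_E\ip{u_t}{a_{t,l}}^2\bigr]\le\frac{2\Gamma^3}{d-nN}\,\mathbb P(E).
\]
For each $t$, the events $E$ partition the probability space. Summing over them, and then over $t$ and $l$, gives a total of at most $4\Gamma^{-10}$. By Markov's inequality, with probability at least $9/10$,
\begin{equation}\label{eq:good}
\sum_{t=1}^T\sum_{l=1}^n\ip{u_t}{a_{t,l}}^2\le\Gamma^{-2}.
\end{equation}

\emph{Step 2: every step consumes samples.}
Suppose that \eqref{eq:good} holds and that the leaf is valid. Fix $t$, and abbreviate $u_{\xi,l}:=\ip{u_t}{e_{\xi,l}}$ and $\theta^*:=\theta^*(v_{t-1},c_t)$. Validity gives $\norm{\theta^*-\theta_t}_\infty<(T+1)\tau$. A label $\xi\in\mathcal A_t$ measures a score within $(T+2)\tau$ of $\theta_t$, so $\omega_{\xi,l}|u_{\xi,l}|\le5T\tau$ for all $l$. By the definition of $a_{t,l}$,
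\[
\theta^*_l=y_l+\ip{u_t}{a_{t,l}}+\frac1\omega\sum_{\xi\in\mathcal A_t\cap\Xi_l}u_{\xi,l}+\frac1\Gamma\sum_{\xi\in\mathcal A_{t-1}\setminus\Xi_l}u_{\xi,l},
\qquad y_l:=\frac1\omega\sum_{\xi\in J_t\cap\Xi_l}u_{\xi,l}.
\]
As vectors indexed by $l$, the last three terms have norms at most $1/\Gamma$, $5T\tau N/\omega^2\le5/\Gamma$ and $\sqrt N/\Gamma$. Also $\norm{\theta^*-\theta_t}\le1/\Gamma$. Consequently
\begin{equation}\label{eq:y}
\norm{\theta_t-y}\le8\,\Gamma^{-1/2}.
\end{equation}
Since $\theta_t\in\Theta$ and $H$ is large, $\norm y\le3$ and $\ip y{\mathbf 1}\ge\kappa_0\sqrt n/16$.

The vector $y$ has at most $|J_t|$ nonzero entries, so $\ip y{\mathbf 1}\le3|J_t|^{1/2}$. The Cauchy--Schwarz inequality and $\norm{u_t}\le1$ also give $\ip y{\mathbf 1}\le|J_t|^{1/2}/\omega$. Hence
\[
|J_t|\ge\frac{\kappa_0^2n}{256}\max\Bigl\{\frac19,\ \omega^2\Bigr\}\ge c_0n(1+\omega^2).
\]
Summing over $t$ contradicts the bound on $N$. The leaf can therefore be valid only if \eqref{eq:good} fails. \qed

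\subsection{Proofs of Theorems~\ref{thm:het} and~\ref{thm:noise}}\label{app:theorems}

\emph{Rescaling.}
Assume \eqref{eq:params} and $H^2=n(1+\omega^2)$. Replace each loss by
\begin{equation}\label{eq:rescale}
x\mapsto\frac{2\epsilon s}\zeta F_\xi(x/s),\qquad s:=\frac{2CH\epsilon}{\zeta L},
\end{equation}
where $CH$ is the smoothness bound of Lemma~\ref{lem:regular}. The new losses are $L$-smooth. Gradients are multiplied by $2\epsilon/\zeta$, and gaps by $4CH\epsilon^2/(\zeta^2L)$. Hence there is $C_1=C_1(\gamma)\ge1$ such that, whenever
\begin{equation}\label{eq:conditions}
H\ge C_1,\qquad C_1HT\epsilon^2\le L\Delta,\qquad C_1Bn\omega^2\epsilon^2\le\sigma^2,
\end{equation}
Lemmas~\ref{lem:regular}--\ref{lem:trace} apply and the instance satisfies Assumptions~\ref{as:var}--\ref{as:mss} for all values of the matrices. We choose $C_1$ so that it also satisfies the per-agent gap condition if $T_0=\lfloor H\rfloor$, and Assumption~\ref{as:unif} if $C_1BH^2\epsilon^2\le\sigma^2$.

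Suppose that an estimator succeeds on all these instances. By Lemma~\ref{lem:landscape}, drawing a leaf from its output gives a valid leaf with probability at least $1/3$. Since $c_0TH^2\le\Gamma$, Lemma~\ref{lem:trace} implies
\begin{equation}\label{eq:N}
N\ge c_0TH^2.
\end{equation}

\emph{Proof of Theorem~\ref{thm:het}.}
Use the construction with exponent $5\gamma$, and let $C_1=C_1(5\gamma)$. If $n<C_1^2$, then $\sqrt n\,L\Delta/\epsilon^2$ is bounded in terms of $\gamma$, and the last claim of Lemma~\ref{lem:elementary} suffices. Otherwise put
\[
\omega:=n^{-2\gamma-1/2},\qquad H^2:=n(1+\omega^2)\in[n,2n],\qquad\bar T:=\Bigl\lfloor\frac{L\Delta}{C_1H\epsilon^2}\Bigr\rfloor.
\]
If $\bar T=0$, then $\sqrt n\,L\Delta/\epsilon^2\le2C_1n$, and the bound $\Nvar\ge n/3$ suffices.

If $\bar T\ge1$, take $T_0:=\min\{\bar T,\lfloor H\rfloor\}$ and $B:=\lfloor\bar T/T_0\rfloor$, so that $\bar T/2\le T\le\bar T\le n^\gamma$. Then \eqref{eq:params} holds with exponent $5\gamma$. Moreover, $C_1Bn\omega^2\le C_1n^{-3\gamma}\le n^{-2\gamma}\le\sigma^2/\epsilon^2$, so \eqref{eq:conditions} holds. By \eqref{eq:N},
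\[
N\ge\frac{c_0}{4C_1}\cdot\frac{\sqrt n\,L\Delta}{\epsilon^2}.
\]
If $n\le L\Delta/(2C_1\epsilon^2)$, then $\bar T\ge\lfloor H\rfloor$. In that case $T_0=\lfloor H\rfloor$ and the per-agent gap condition holds. \qed

\medskip
\emph{Proof of Theorem~\ref{thm:noise}.}
The first two terms come from Lemma~\ref{lem:elementary}. For the third, use the construction with one agent and exponent $2$, and give its distribution to all $n$ agents. With $C_1=C_1(2)$, put $H:=\sigma/(\sqrt{C_1}\,\epsilon)$. If $H<\max\{C_1,2\}$, the third term is bounded by an absolute constant. Otherwise take
\[
\omega:=\sqrt{H^2-1},\qquad B:=1,\qquad T:=\min\Bigl\{\lfloor H\rfloor,\Bigl\lfloor\frac{L\Delta}{C_1H\epsilon^2}\Bigr\rfloor\Bigr\}.
\]
If $T=0$, the third term is $\mathcal O(\sigma^2/\epsilon^2)$. If $T\ge1$, then \eqref{eq:params}, \eqref{eq:conditions} and Assumption~\ref{as:unif} hold, and \eqref{eq:N} gives $N\gtrsim\min\{\sigma^3,L\Delta\sigma\}/\epsilon^3$. \qed

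\section{Proofs of the Upper Bounds}

\subsection{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

Let $\delta_t:=v^{(t)}-\nabla f(x^{(t)})$. Between resets, the increments of $\delta_t$ have conditional mean zero. By Assumption~\ref{as:mss},
\[
\E\norm{\delta_t}^2\le\E\norm{\delta_{t-1}}^2+\frac1{4\ell}\E\norm{v^{(t-1)}}^2.
\]
Unrolling to the last reset and summing over $t<S$ gives
\[
\sum_t\E\norm{\delta_t}^2\le\frac{S\epsilon^2}{20}+\frac14\sum_t\E\norm{v^{(t)}}^2.
\]
The function $f$ is $L$-smooth, so
\[
4L\bigl(f(x^{(t+1)})-f(x^{(t)})\bigr)\le-\norm{\nabla f(x^{(t)})}^2-\tfrac12\norm{v^{(t)}}^2+\norm{\delta_t}^2.
\]
Summing and taking expectations yields $\E\norm{\nabla f(\hat x)}^2\le4L\Delta/S+\epsilon^2/20\le\epsilon^2/10$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

By Lemma~\ref{lem:descent} and Markov's inequality, it suffices to bound the mean squared reset error by $\epsilon^2/20$. For $b_0\ge1$ take $\ell=\lceil\sqrt{b_0}\rceil$. Apart from the stored losses, the number of samples is at most
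\[
\lceil S/\ell\rceil b_0+S\ell\lesssim b_0+\sqrt{b_0}\,L\Delta/\epsilon^2.
\]

For fresh resets take $b_0=n\lceil20\sigma^2/(n\epsilon^2)\rceil\le n+20\sigma^2/\epsilon^2$. The reset error is at most $\sigma^2/b_0$, which proves the first bound.

For resets with reuse, let $V_i:=\sup_x\norm{\nabla\tilde F_i(x)-\nabla f_i(x)}^2$. Assumption~\ref{as:unif} gives $\E V_i\le\sigma^2$. If $\sigma^2\le\epsilon^2/20$, take $b_0=0$ and $\ell=1$. The squared reset error is then at most $\frac1n\sum_iV_i$, and only $n$ samples are used. Otherwise take $b_0=\lceil40\sigma^2/\epsilon^2\rceil\lesssim\sigma^2/\epsilon^2$. Given the past, including the stored losses, the estimate \eqref{eq:reuse} is unbiased with variance at most $(\sigma^2+\frac1n\sum_iV_i)/b_0$. The expectation of this variance is at most $\epsilon^2/20$, which proves the second bound.

Both methods treat the agents symmetrically. \qed

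\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

\emph{Part (i).}
Use the construction of Section~\ref{sec:design} with exponent $2\gamma$, $B=1$, $T=T_0=2$ and $\omega=n^{-1/2}$. Here $H$ is a free large parameter with $n\le H^{2\gamma}$, so \eqref{eq:params} holds. We keep the root unchanged and modify the nodes of depth one. For $v=(c,\theta)$, let
\[
I(v):=\bigl\{i\in[n]:\theta_i\ge\kappa_0/(16\sqrt n)\bigr\}.
\]
Since $\theta\in\Theta$, we have $\kappa_0\sqrt n/16\le\sum_{i\in I(v)}\theta_i\le2|I(v)|^{1/2}$, so $|I(v)|\ge\kappa_0^2n/1024$. At such a node we set every $\omega_{\xi,l}$ equal to $\Gamma$, and we replace the signal vector in \eqref{eq:signal} by
\[
g_{\xi,v}:=\frac n{|I(v)|}\,1\{i\in I(v)\}\,\mu_v\qquad(\xi\in\Xi_i).
\]

The bounds on \eqref{eq:coeff} still hold, because they use only $\omega_{\xi,l}\le\Gamma$. The new signal vectors are bounded by an absolute constant and average to $\mu_v$, so \eqref{eq:mean} also holds. Hence Lemma~\ref{lem:landscape} applies.

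The signal at the root is linear, so it does not affect smoothness. It has $\alpha_\xi(o)=1$ and noise of norm $\sqrt n\,\omega=1$. All other coefficients of $Q_\xi$ are at most $C$. As in Appendix~\ref{app:regular}, every loss is $CH$-smooth, the gap of $f$ is at most $C$, and $\norm{\nabla F_\xi-\nabla f_i}\le C$ everywhere for $\xi\in\Xi_i$. After the rescaling \eqref{eq:rescale}, Assumptions~\ref{as:var}--\ref{as:unif} hold if $H=L\Delta/(C_2\epsilon^2)$ and $\sigma\ge C_2\epsilon$, for a suitable $C_2=C_2(\gamma)$. If $C_\gamma$ is large, then this $H$ is large and $n\le(C_2H)^\gamma\le H^{2\gamma}$.

It remains to show that one sample per agent yields a valid leaf with probability at most $1/10$. We follow Appendix~\ref{app:trace} with $N=n$. Step 1 applies unchanged at the root. For a node $v$ of depth one, let $E_v$ be the event that no sampled label of an agent in $I(v)$ is active at $v$. For fixed labels this event depends only on $R_o$. On $E_v$, the sampled losses depend on $R_v$ only through the measurement vectors of the active labels. Step 1 therefore applies at $v$ with the event $E\cap E_v$. Thus, with probability at least $9/10$, the bound \eqref{eq:good} holds with the terms $t=2$ multiplied by the indicator of $E_{v_1}$.

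Suppose that this happens and that the leaf is valid. Then \eqref{eq:y} holds for $t=1$. Since $\Gamma\ge nH^2$, we have $8\Gamma^{-1/2}<\kappa_0/(16\sqrt n)$, so $y_i\ne0$ for every $i\in I(v_1)$. The only sample of each such agent lies in $J_1$, and hence $E_{v_1}$ occurs. At the second step all noise levels equal $\Gamma$, so
\[
\theta^*_l(v_1,c_2)=\ip{u_2}{a_{2,l}}+\frac1\Gamma\sum_{\xi\in\mathcal A_1}\ip{u_2}{e_{\xi,l}}.
\]
It follows that $\norm{\theta^*(v_1,c_2)}\le2\Gamma^{-1/2}$. By validity, $\norm{\theta_2}\le3\Gamma^{-1/2}<\kappa_0/8$, which contradicts $\theta_2\in\Theta$. A successful estimator would produce a valid leaf with probability at least $1/3$, so none exists.

\emph{Part (ii).}
Run Algorithm~\ref{alg} with $S=\lceil80L\Delta/\epsilon^2\rceil$, period $\ell=S$, and a fresh reset that takes one sample from each agent. There is only one reset, and its mean squared error is at most $\sigma^2/n\le\epsilon^2/20$. By Lemma~\ref{lem:descent}, the output is $\epsilon$-stationary with probability at least $9/10$.

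The algorithm makes fewer than $S^2$ random draws. Two of them name the same agent with probability at most $S^4/(2n)\le1/10$. If this occurs, stop before requesting the sample and return $0$. The resulting estimator uses at most two samples from each agent and is $\epsilon$-stationary with probability at least $4/5$. \qed

\begin{thebibliography}{99}
\small

\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C.~Duchi, D.~J.~Foster, N.~Srebro and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming} 199, 165--214, 2023.

\bibitem{arora} R.~Arora, R.~Bassily, T.~Gonz\'alez, C.~Guzm\'an, M.~Menart and E.~Ullah. Faster rates of convergence to stationary points in differentially private optimization. \emph{ICML}, 2023.

\bibitem{attias} I.~Attias, G.~K.~Dziugaite, M.~Haghifam, R.~Livni and D.~M.~Roy. Information complexity of stochastic convex optimization: Applications to generalization and memorization. arXiv:2402.09327, 2024.

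\bibitem{carmon} Y.~Carmon, J.~C.~Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming} 184, 71--120, 2020.

\bibitem{chenweiluo} H.~Chen, K.~Wei and L.~Luo. Decentralized non-convex stochastic optimization with heterogeneous variance. arXiv:2602.11789, 2026.

\bibitem{chenreuse} Q.~Chen, W.~Wu, H.~Zhang, C.~Zhang, C.~Zheng, C.~Fang, H.~Li and Z.~Lin. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.

\bibitem{storm} A.~Cutkosky and F.~Orabona. Momentum-based variance reduction in non-convex SGD. \emph{NeurIPS}, 2019.

\bibitem{davis} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM Journal on Optimization} 29, 207--239, 2019.

\bibitem{dong} S.~Dong, W.~Xia and H.~Tao. Accelerated Push--Pull with local updates for decentralized stochastic optimization. arXiv:2610.35275, 2026.

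\bibitem{dwork} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman and S.~Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.

\bibitem{elder} S.~Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.

\bibitem{spider} C.~Fang, C.~J.~Li, Z.~Lin and T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.

\bibitem{foster} D.~J.~Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan and B.~Woodworth. The complexity of making the gradient small in stochastic convex optimization. \emph{COLT}, 2019.

\bibitem{hardt} M.~Hardt and J.~Ullman. Preventing false discovery in interactive data analysis is hard. \emph{FOCS}, 2014.

\bibitem{scaffold} S.~P.~Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~Stich and A.~T.~Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. \emph{ICML}, 2020.

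\bibitem{kashin} B.~S.~Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya} 41, 334--351, 1977.

\bibitem{liang} L.~Liang, X.~Huang, R.~Xin and K.~Yuan. Understanding the influence of digraphs on decentralized optimization: Effective metrics, lower bound, and optimal algorithm. \emph{SIAM Journal on Optimization} 35, 1570--1600, 2025.

\bibitem{sarah} L.~M.~Nguyen, J.~Liu, K.~Scheinberg and M.~Tak\'a\v c. SARAH: A novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.

\bibitem{patel} K.~K.~Patel, L.~Wang, B.~Woodworth, B.~Bullins and N.~Srebro. Towards optimal communication complexity in distributed non-convex optimization. \emph{NeurIPS}, 2022.

\bibitem{rw} R.~T.~Rockafellar and R.~J.-B.~Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{steinke} T.~Steinke and J.~Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. \emph{COLT}, 2015.

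\bibitem{spiderboost} Z.~Wang, K.~Ji, Y.~Zhou, Y.~Liang and V.~Tarokh. SpiderBoost and momentum: Faster variance reduction algorithms. \emph{NeurIPS}, 2019.

\bibitem{proxy} B.~Woodworth, K.~Mishchenko and F.~Bach. Two losses are better than one: Faster optimization using a cheaper proxy. \emph{ICML}, 2023.

\bibitem{xin} R.~Xin, U.~Khan and S.~Kar. A hybrid variance-reduced method for decentralized stochastic non-convex optimization. \emph{ICML}, 2021.

\bibitem{zhougu} D.~Zhou and Q.~Gu. Lower bounds for smooth nonconvex finite-sum optimization. \emph{ICML}, 2019.

\bibitem{qzhou} Q.~Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.

\end{thebibliography}

\end{document}
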